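# Beyond One Window: Routing LLMs through Monotone Improvement Sessions with Gain Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Frameworks built on large language models (LLMs) improve a solution through a sequence of verified revisions. Bu, Tang and Zhang (2026) analyze the search for one improvement and assume that routing does not affect how many improvements are needed. We remove this assumption. Each of $m$ configurations makes gains of random size, every incumbent has its own hidden difficulty, and the loss is the session's token cost plus the loss from the solution returned.

**Methodology/results:** We assume that a better incumbent is a stochastically better starting point. For the current incumbent only, the controller receives gain forecasts accurate within a constant factor, and scores that predict success up to the hidden difficulty and a distortion $\kappa$. The benchmark knows all success probabilities and gain distributions in advance. Among policies that reset at each new incumbent, the optimal worst-case competitive ratio is exactly $m+1$. We construct a prior-free policy with ratio $O(\kappa\log m)$, provided that success probabilities are bounded away from one or that gain forecasts are ordered like the scores. The bound is independent of prices and session length. Every policy has worst-case ratio at least $(\kappa/4)\ln(m/\kappa)$, so the guarantee has the optimal order for $\kappa\le\sqrt m$.

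**Managerial implications:** Escalation should respond to slow progress as well as to failure. A cheap model can succeed regularly and still be an expensive way to finish. In the worst case, forecasts of progress help only if the router carries information from one improvement to the next.

**Keywords:** large language models, LLM routing, competitive analysis, token cost, OR for AI

## 1. Introduction

In the OSCAR framework of Bu et al. (2026), LLMs revise an optimization formulation, a Simulator ranks the resulting solutions, and a routing policy decides which models to call. The best formulation so far is the *incumbent*, and the search for its successor is an *improvement window*. Bu et al. prove that a cost-ordered Escalator policy is $5.2\kappa_q$-competitive within one window. Here $\kappa_q$ measures how much the relative strengths of the models vary with the hidden difficulty.

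A firm pays for the entire session. Bu et al. explain that its trajectory is difficult to model, and they reduce it to one window by assuming that routing leaves the number of windows unchanged. This excludes an important reason to use an expensive model. One revision by a strong model may correct errors that a weak model would remove over many windows.

Once gains differ, the value of a revision depends on the difficulty of the windows it skips. The controller cannot see those windows when it chooses a model. If it skips them, it does not see them afterward either. It therefore never observes what an expensive revision saved. We determine the cost of this lack of information in sessions where a better incumbent is never a worse starting point.

### 1.1 Our Contributions

Our model makes two assumptions: sessions are monotone, and the controller has approximate forecasts at its current incumbent (Section 2.1).

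- **A guarantee for the whole session.** We introduce the Ledger policy. With $m$ configurations, score distortion $\kappa$ and gain forecasts accurate within a factor $\nu$, it is $O(\kappa\nu\log m)$-competitive, including its stopping decision (Theorem 2). One version allows arbitrary gain distributions when success probabilities are bounded away from one. Another uses an Escalator within each window and removes that bound when gain forecasts are ordered like the scores. Both keep an $O(\kappa)$ guarantee in the single-window model.

- **A matching lower bound.** Every policy has worst-case ratio at least $(\kappa/4)\ln(m/\kappa)$, even with exact gain forecasts (Theorem 3). For bounded $\nu$ and $\kappa\le\sqrt m$, the optimal ratio in either setting is therefore $\Theta(\kappa\log m)$. The costs of uncertainty within and across windows multiply.

- **The exact cost of resetting.** If each window is handled independently of earlier ones, the best worst-case ratio is $m+1$ (Theorem 1). This remains true with randomization and exact knowledge of the current window. A rule that ignores all forecasts attains it.

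### 1.2 Managerial Insights

- **Measure the size of improvements.** Prices and success rates do not determine a good session policy. A policy with a constant guarantee in each window can be arbitrarily expensive overall (Example 1).

- **Keep routing history after a success.** A run of small improvements can itself justify a stronger model. The Ledger policy raises its spending on a model while the gains forecast for that model in earlier windows remain unreached.

- **Match the policy to the menu.** We have not optimized the constants in Theorem 2. For small menus, the simple rule of Theorem 1 has the better proven bound. It is $5$-competitive on every monotone session with four configurations.

### 1.3 Related Literature

**LLM routing and iterative improvement.** FrugalGPT builds cascades for individual queries (Chen et al. 2023), and RetryRoute plans retries until one output is accepted (Cui et al. 2026). Fackeldey and Schütte (2026) bound the running time of generative search by summing waiting times over quality levels. Gupta and Li (2026) choose among oracles of different price and fidelity during stochastic optimization. Our closest predecessor is Bu et al. (2026), from whom we take the window model, the scores, the distortion parameter and the use of doubling budgets.

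**Methodological foundations.** Paying to skip future work is the subject of the parking permit problem. Meyerson (2005) shows that its randomized competitive ratio with $K$ permit types is $\Theta(\log K)$, and Coester and Turoczy (2026) sharpen this to $\ln K+\ln\ln K+O(1)$. There, purchases always succeed, durations are fixed, and past demands are visible. In our model, success probabilities are hidden, gains are random and depend on the incumbent, and skipped windows are never observed. Our lower bounds build on Meyerson's nested blocks, and the recursion in Theorem 3 is that of Coester and Turoczy.

Our policy is related to multiplicative updates for online covering (Buchbinder and Naor 2009). We scale updates by relative cost-effectiveness, as do Gupta and Nagarajan (2014). Their guarantee is logarithmic in the number of variables per constraint and requires every constraint to be revealed. Here that number can grow with the session length, and the policy's random outcomes decide which constraints it sees. We address these issues with a discounted update, a supermartingale, and the one-sided maximal inequality of Hardy and Littlewood (1930). The rule attaining $m+1$ follows the harmonic rule of Raghavan and Snir (1994).

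## 2. The Session Model and Preliminary Observations

### 2.1 General Formulation of an Improvement Session

**Model primitives and dynamics.** The Simulator assigns each solution a rank in $\{0,\ldots,n\}$, with higher ranks better. The session starts at rank $0$. Returning an incumbent of rank $x$ incurs a finite loss $g(x)\ge0$, where $g$ is nonincreasing. This loss can be the plan's operating cost or a penalty for infeasibility.

The menu is $\mathcal A=\{1,\ldots,m\}$, and a call to configuration $a$ costs $c_a>0$. At an incumbent of rank $x<n$, the call produces a better candidate with probability $q_a(x)\in[0,1)$. Given success, that candidate ranks above $y$ with probability $Q_a(x,y)$, where $x\le y<n$ and $Q_a(x,x)=1$. Calls use independent randomness. Write
$$F_a(x,y):=q_a(x)Q_a(x,y).$$

At each epoch, the controller makes a call, adopts its best candidate, or stops and pays $g(x)$. Adoption requires a candidate better than the incumbent and opens a new window. Thus the controller may try further calls before adopting. At rank $n$ it stops. Let $L(\pi)$ denote the expected calling cost plus terminal loss of policy $\pi$.

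**Assumption 1 (Monotone sessions).** $F_a(x,y)\le F_a(x',y)$ for every $a$ and all $x\le x'\le y<n$.

The assumption holds when every success gains one rank, whatever the sequence of difficulties. It also holds under independent resampling, and when rank counts satisfied rules and configuration $a$ repairs each violated rule independently with a fixed probability, without breaking others.

**Information.** The controller knows $n$ and the prices. When a window opens at rank $x$, it observes $x$, $g(x)$, positive scores $s_a(x)$, and gain forecasts $\widehat Q_a(x,y)$ that are nonincreasing in $y$. It receives no such data for ranks it has not adopted.

**Assumption 2 (Local forecasts).** There are constants $\kappa,\nu\ge1$ and hidden numbers $\tau_x\ge0$ such that, for every $a$ and all $x\le y<n$,
$$\tau_xs_a(x)\le-\ln(1-q_a(x))\le\kappa\tau_xs_a(x),\qquad \widehat Q_a(x,y)\le Q_a(x,y)\le\nu\widehat Q_a(x,y).$$

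A smaller $\tau_x$ means a harder window, and $\tau_x=0$ means that no improvement is available. There is no prior on these numbers.

The model of Bu et al. is the case $n=1$, $g(0)=G$ and $g(1)=0$. Their scores satisfy Assumption 2 with $\kappa=\kappa_q$ and $\nu=1$, and $L(\pi)$ is their expected loss.

**Clairvoyant benchmark and competitive ratio.** Let $L^{\rm CL}$ be the minimum expected loss of a controller that knows $q$, $Q$ and $g$ at every rank but not future call outcomes. A policy is $\rho$-competitive on a class of instances if $L(\pi)\le\rho L^{\rm CL}$ throughout the class. Instances are fixed before the policy randomizes. Worst cases range over prices and $n$, and asymptotic statements take $m\ge2$.

### 2.2 Preliminary Observations

**Example 1 (Window guarantees do not add up).** Two configurations cost $1$ and $2$, and each succeeds with probability $1/2$. The first gains one rank, whereas the second reaches rank $n$. Let $g(x)=n$ for $x<n$ and $g(n)=0$. Then $\kappa_q=1$, and Algorithm 1 of Bu et al. never selects the second configuration. Applied window by window, it loses at least $n$, while $L^{\rm CL}\le4$.

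**The role of monotonicity.** Some restriction like Assumption 1 is needed. Suppose two configurations lead from rank $0$ to ranks $1$ and $2$, respectively. One of these ranks is non-improvable, and the other leads cheaply to a final rank with zero loss. A controller that cannot distinguish them before adoption has an unbounded ratio as the terminal loss at the other ranks grows.

**The value of passing a rank.** Monotonicity lets us divide the clairvoyant's loss among the ranks. The proof is in Appendix EC.1.

**Lemma 1 (Rank weights).** *Under Assumption 1, there are weights $w_0,\ldots,w_{n-1}\ge0$ such that $V(x):=g(n)+\sum_{y\ge x}w_y$ satisfies*
$$V(x)\le g(x),\qquad \sum_{y\ge x}w_yF_a(x,y)\le c_a\quad(a\in\mathcal A) \tag{1}$$
*for every $x<n$, with equality in at least one of these $m+1$ inequalities. Moreover, $V(0)=L^{\rm CL}$.*

We call a configuration *tight* at $x$ if its inequality holds with equality. The weights depend on future windows, so the controller does not know which configuration is tight.

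## 3. Routing Control: The Ledger Policy

### 3.1 The Exact Ratio of Reset Policies

A *reset policy* uses fresh randomness in each window. Its decisions depend only on the prices, $n$, and the data and outcomes of that window.

One example is the *inverse-price rule*. At every epoch it calls $a$ with probability proportional to $1/c_a$ and stops with probability proportional to $1/g(x)$. It adopts each success immediately and stops at once if $g(x)=0$.

**Theorem 1 (Reset policies).** *Under Assumption 1, the inverse-price rule is $(m+1)$-competitive. No reset policy has a smaller worst-case ratio, even when $\kappa=\nu=1$ and the success probabilities are known.*

The lower bound applies to a controller with all the information of the single-window clairvoyant, together with exact gain distributions at the current rank. Better estimates of the current window therefore cannot improve on $m+1$ by themselves. The proof is in Appendix EC.3.2.

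### 3.2 A Competitive Guarantee for the Whole Session

**Routines within a window.** Our policy uses a *base routine* and, for each $a$, an *$a$-routine*. Every routine makes calls until its first success. The base routine also returns numbers $R_a\in[0,1]$, which estimate relative cost-effectiveness. We suppress the rank and write $\sigma_a:=s_a/c_a$.

*Repetition routines.* The $a$-routine repeats $a$. The base routine repeats a configuration with the largest $\sigma_a$ and returns $R_a=\sigma_a/\max_b\sigma_b$.

Their performance depends on a number $\omega\ge1$ such that $-\ln(1-q_a(x))\le\omega q_a(x)$ for all $a,x$. If success probabilities are at most $\bar q<1$, we can take $\omega=-\ln(1-\bar q)/\bar q$. For example, $\omega<2.6$ when $\bar q=0.9$.

*Escalator routines.* These require *ordered gains*: at each rank, the configurations can be indexed so that $s_a$ and every $\widehat Q_a(x,y)$ are nondecreasing in $a$.

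The $a$-routine starts with budget $B=\min_{b\ge a}c_b$. Among configurations $b\ge a$ with $c_b\le B$, it selects one with the largest $\sigma_b$, breaking ties by lower price. It calls this configuration up to $\lceil B/c_b\rceil$ times. If all calls fail, it doubles $B$ and repeats.

The base routine is the $1$-routine. If it succeeds with configuration $b$ at budget $\widehat B$, it returns
$$R_a=\begin{cases}1,&a\le b,\\ \min\{1,\widehat B/c_a,\sigma_a/\sigma_b\},&a>b.\end{cases}$$

The next lemma contains all that we need from the routines. Its proof is in Appendix EC.2.1.

**Lemma 2 (Window charges).** *Suppose Assumption 2 holds. Set $A=2\omega$ for the repetition routines, or $A=384$ for the Escalator routines under ordered gains. At every rank $x$ with $\tau_x>0$, the routines end almost surely, and there is a charge $t>0$, determined by the instance and the run of the base routine, with the following properties.*

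1. *The $a$-routine produces a candidate above $y$ with probability at least $\widehat Q_a(x,y)$.*
2. *For every $a$, $\;t\,q_a(x)/c_a\le\kappa R_a$.*
3. *If $C_0$ and $C_a$ are the expected costs of the base routine and the $a$-routine, then $C_0+\max_a\mathbb E[R_a]C_a\le A\,\mathbb E[t]$.*

**The construction of the Ledger policy.** After the base routine succeeds, the policy sometimes buys a second candidate. A ledger entry $Z_a(y)$ accumulates, over windows, the forecast probability that the $a$-routine is selected for this purpose and passes rank $y$. Let $Z(y):=\sum_aZ_a(y)$.

> **Algorithm 1. The Ledger policy**
>
> Initialize all $Z_a(y)$ to zero. When a window opens at rank $x<n$:
>
> 1. Set $\lambda_a=1/m+\max_{x\le y<n}Z_a(y)e^{-Z(y)/2}$ for every $a$.
> 2. Run the base routine, obtain $(R_a)$, and set $p_a=\lambda_aR_a/3$.
> 3. Select at most one index, choosing $a$ with probability $p_a$. If $a$ is selected, run the $a$-routine on the same incumbent.
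> 4. For every $a$, selected or not, and every $y\ge x$, add $p_a\widehat Q_a(x,y)$ to $Z_a(y)$.
> 5. Adopt the best candidate.
>
> Stop at rank $n$, or as soon as the next call would take the session's total spending above $g(x)$.

We show in (EC.1) that $\sum_a\lambda_a\le3$, so Step 3 is well defined. The policy does not need to know $\kappa$, $\nu$ or $\omega$.

Every configuration has weight at least $1/m$. Its ledger entries feed back into its weight until the incumbent passes the ranks they concern. Small improvements thus leave most of a far-reaching configuration's record in force. The exponential discount limits total spending and gives priority to the most distant gains.

**Theorem 2 (Session guarantee).** *Under Assumptions 1 and 2, the Ledger policy satisfies*
$$L(\pi)\le\bigl(32A\kappa\nu\ln(6m)+2\bigr)L^{\rm CL},$$
*where $A=2\omega$ for the repetition routines with arbitrary gains, and $A=384$ for the Escalator routines with ordered gains.*

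The clairvoyant and the policy may visit entirely different ranks, so we do not compare their trajectories. Along the policy's own path, we assign fictitious spending to tight configurations. We assign as much as possible while keeping the implied number of passes of each rank $y$ at most $e^{Z(y)/2}$. This cap has expectation at most two, so the fictitious spending averages at most $2L^{\rm CL}$.

In every window, some cap binds. By monotonicity, this forces fictitious spending to be substantial, relative to the policy's charges, over some stretch of windows ending at the present one. The maximal inequality limits how much charge such windows can carry. The minimum weight $1/m$ truncates the resulting integral and produces $\ln m$. The full proof is in Appendix EC.2.2.

**Corollary 1.** *In the setting of Theorem 2:*

1. *If every success gains one rank, the policy is $(2A\kappa+2)$-competitive.*
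2. *If $F_a\le F_b$ whenever $c_a\le c_b$, running the policy on a suitable submenu gives ratio $O\bigl(A\kappa\nu\log(2+\log(c_{\max}/c_{\min}))\bigr)$, whatever the number of configurations.*
3. *If Assumption 1 is weakened to $F_a(x,y)\le\mu F_a(x',y)$ for some $\mu\ge1$, the theorem holds with $\kappa$ replaced by $\mu\kappa$.*

Part 1 covers the model of Bu et al. Part 3 shows that the guarantee deteriorates gradually when rank is an imperfect guide to further progress. The proof is in Appendix EC.2.3.

### 3.3 A Matching Lower Bound

Define $S_1=1$ and $S_{k+1}=S_k/(1-e^{-S_k})$.

**Theorem 3 (Lower bound for all policies).** *For every integer $d$ with $1\le d\le\min\{\kappa,m\}$, every policy has worst-case ratio at least*
$$\frac{d^2}{2d-1}\,S_{\lfloor m/d\rfloor}\ \ge\ \frac d2\ln\frac md.$$
*This holds on instances satisfying Assumptions 1 and 2 with constant scores, exact and ordered gain forecasts, and arbitrarily small success probabilities.*

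For $\kappa\le m$, taking $d=\lfloor\kappa\rfloor$ gives the bound $(\kappa/4)\ln(m/\kappa)$. Together, Theorems 2 and 3 show that the optimal ratio is $\Theta(\kappa\log m)$ when $\kappa\le\sqrt m$, $\nu$ is bounded, and either success probabilities are bounded away from one or gains are ordered.

The construction offers gains at $\lfloor m/d\rfloor$ scales, with $d$ configurations at each scale. The controller knows neither which scale is worthwhile nor which configuration is best at that scale. We show that it pays for both uncertainties at once. The proof is in Appendix EC.3.3.

## 4. Conclusion and Future Research Directions

When routing affects the size of improvements, a session cannot be reduced to independent windows without loss. In monotone sessions with local forecasts, reset policies have optimal worst-case ratio $m+1$. Under the conditions following Theorem 3, the optimal ratio over all policies is $\Theta(\kappa\log m)$, and the Ledger policy attains it.

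Three questions remain. First, we have not removed the factor $\omega$ when gains are unordered and success probabilities approach one. Second, our constants are large, and we have not evaluated the policy numerically. Third, we take gain forecasts as given. Learning them from session logs would connect the analysis to the data that frameworks such as OSCAR already produce.

## References

Bu J, Tang H, Zhang H (2026) OR for AI that does OR: Routing LLMs up the Escalator inside the OSCAR framework. arXiv:2610.00912.

Buchbinder N, Naor J (2009) Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research* 34(2):270–286.

Chen L, Zaharia M, Zou J (2023) FrugalGPT: How to use large language models while reducing cost and improving performance. arXiv:2305.05176.

Coester C, Turoczy A (2026) Primal-dual online algorithms for the parking permit problem. arXiv:2607.08262.

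Cui H, Tang Z, Yao Z, Luo J, Jia W (2026) RetryRoute: Retry-aware model routing for agentic image editing services. arXiv:2610.41460.

Fackeldey K, Schütte C (2026) Closed-loop generative selection: Convergence, memory, and noisy oracles. arXiv:2607.22211.

Gupta A, Nagarajan V (2014) Approximating sparse covering integer programs online. *Mathematics of Operations Research* 39(4):998–1011.

Gupta S, Li T (2026) When is a better LLM worth paying for? Stochastic optimization with switching mixed-fidelity oracles. arXiv:2610.21139.

Hardy GH, Littlewood JE (1930) A maximal theorem with function-theoretic applications. *Acta Mathematica* 54:81–116.

Meyerson A (2005) The parking permit problem. *Proceedings of the 46th IEEE Symposium on Foundations of Computer Science*.

Raghavan P, Snir M (1994) Memory versus randomization in on-line algorithms. *IBM Journal of Research and Development* 38(6):683–707.

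---

# E-Companion

## EC.1 Proof of Lemma 1

We construct the weights backward from $V(n)=g(n)$. Given the weights above $x$, the choice $w_x=0$ satisfies (1). Indeed, $V(x+1)\le g(x+1)\le g(x)$, and Assumption 1 gives
$$\sum_{y>x}w_yF_a(x,y)\le\sum_{y>x}w_yF_a(x+1,y)\le c_a.$$
Let $w_x$ be the largest value satisfying (1). It is finite and nonnegative, and some inequality binds.

Next, *any* nonnegative weights satisfying (1) give $V(0)\le L^{\rm CL}$. This step does not use Assumption 1. Consider a policy with finite expected loss, and let $x^+\ge x$ be the best rank generated so far. A call to $a$ reduces $V(x^+)$ in expectation by
$$\sum_{y\ge x^+}w_yF_a(x,y)\le c_a.$$
Stopping costs $g(x)\ge V(x)\ge V(x^+)$. Summing over epochs gives $L(\pi)\ge V(0)$.

For the constructed weights, equality is attained by stopping when $V(x)=g(x)$ and otherwise calling a tight configuration, adopting each success immediately. ∎

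## EC.2 Proofs of the Competitive Guarantee (Section 3.2)

### EC.2.1 Proof of Lemma 2

Fix the rank and write $\tau=\tau_x>0$.

**Repetition routines.** Put $\Gamma_a=c_a/(\tau s_a)$ and $t=\min_a\Gamma_a$, so that $R_a=t/\Gamma_a$. Property 1 follows from Assumption 2. Property 2 follows from $q_a\le-\ln(1-q_a)\le\kappa\tau s_a$. Finally, $C_a=c_a/q_a\le\omega\Gamma_a$. Hence $C_0\le\omega t$ and $R_aC_a\le\omega t$, which proves Property 3.

**Escalator routines.** Now put
$$\Gamma_a=\frac{c_a}{\min\{1,\tau s_a\}}=\max\Bigl\{c_a,\frac1{\tau\sigma_a}\Bigr\},\qquad \widetilde\Gamma_a=\min_{b\ge a}\Gamma_b,\qquad \Gamma^*=\widetilde\Gamma_1,$$
and let $t=\min\{\Gamma^*,\kappa\widehat B\}$. Assumption 2 implies $q_a/c_a\le\kappa/\Gamma_a$.

*Property 1.* The $a$-routine succeeds with some $b\ge a$, and $Q_b\ge\widehat Q_b\ge\widehat Q_a$.

*Property 2.* For every $a$, we have $tq_a/c_a\le\kappa\Gamma^*/\Gamma_a\le\kappa$ and $tq_a/c_a\le\kappa\widehat B/c_a$. Let $b$ be the successful configuration of the base routine. If $a>b$, then $s_a\ge s_b$, so
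$$\min\{1,\tau s_a\}\le(s_a/s_b)\min\{1,\tau s_b\}.$$
Thus $1/\Gamma_a\le(\sigma_a/\sigma_b)/\Gamma_b$, and $tq_a/c_a\le\kappa\sigma_a/\sigma_b$. These three bounds give Property 2.

*Property 3.* We first bound $C_a$. A stage with budget $B$ costs at most $2B$, so all stages through budget $B$ cost at most $4B$. If $B\ge\widetilde\Gamma_a$, a configuration attaining $\widetilde\Gamma_a$ is affordable. The selected configuration then has score per unit cost at least $1/(\tau\widetilde\Gamma_a)$, and the stage fails with probability at most $e^{-B/\widetilde\Gamma_a}$.

The first budget $B^\circ\ge\widetilde\Gamma_a$ is less than $2\widetilde\Gamma_a$. The final budget $B_{\rm end}$ therefore satisfies
$$\mathbb E\max\{B_{\rm end},B^\circ\}\le B^\circ\Bigl(1+\sum_{j\ge1}2^{j-1}e^{-(2^j-1)}\Bigr)\le\tfrac32B^\circ\le3\widetilde\Gamma_a.$$
It follows that the routine ends almost surely, that $C_a\le12\widetilde\Gamma_a$ and $C_0\le12\Gamma^*$, and that $\mathbb E\max\{\widehat B,\Gamma^*\}\le3\Gamma^*$.

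We next claim that $R_a\widetilde\Gamma_a\le\max\{\widehat B,\Gamma^*\}$. Let $a^*$ attain $\Gamma^*$. The claim is immediate for $a\le a^*$. For $a>a^*$, there are two cases.

- Suppose $c_{a^*}\le\widehat B$. Then $\sigma_b\ge\sigma_{a^*}$, so $1/(\tau\sigma_b)\le\Gamma^*$. If $a\le b$, then $\widetilde\Gamma_a\le\Gamma_b\le\max\{\widehat B,\Gamma^*\}$. If $a>b$, then $R_a\Gamma_a\le\max\{\widehat B,1/(\tau\sigma_b)\}$, which gives the same bound.
- Suppose $c_{a^*}>\widehat B$. Then $c_b<c_{a^*}$. This forces $b<a^*$, since otherwise $\Gamma_b<\Gamma^*$. Hence $a>b$, and
$$R_a\Gamma_a\le\frac{\widehat B}{\min\{1,\tau s_a\}}\le\frac{c_{a^*}}{\min\{1,\tau s_{a^*}\}}=\Gamma^*.$$

Consequently, $C_0+\max_a\mathbb E[R_a]C_a\le48\Gamma^*$.

Finally, each call succeeds with probability at most $\kappa/\Gamma^*$ times its price. A union bound gives $\Pr(\kappa\widehat B\le z)\le4z/\Gamma^*$. Therefore
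$$\mathbb E[t]\ge\int_0^{\Gamma^*/4}(1-4z/\Gamma^*)\,dz=\Gamma^*/8,$$
and Property 3 holds with $A=384$. ∎

### EC.2.2 Proof of Theorem 2

Take $w$ and $V$ from Lemma 1, and write $r_a(x,y)=F_a(x,y)/c_a$. Consider an auxiliary run that ignores the stopping rule of Algorithm 1 and ends on first reaching an incumbent with $V(x)=g(x)$. Let $C$ be its calling cost.

Its windows open at ranks $x_1<\cdots<x_I$, where $I\le n$. At each $x_i$, some configuration $a_i$ is tight, so
$$\sum_{y\ge x_i}w_yr_{a_i}(x_i,y)=1.$$
In particular, $\tau_{x_i}>0$ and Lemma 2 applies.

Let $t_i$, $\lambda_{a,i}$ and $p_{a,i}$ be the quantities in window $i$. Let $Z_{a,i}$ be the ledger after that window, with $Z_i=\sum_aZ_{a,i}$. Put $T=\sum_it_i$.

**Step 1: the weights have bounded sum.** At the start of a window at rank $x$, each $Z_a(y)$ is nonincreasing on $y\ge x$, because it is a sum of nonincreasing forecasts. Set $Z_a(n)=0$. For every $y\ge x$,
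$$Z_a(y)e^{-Z(y)/2}\le\sum_{y'=x}^{n-1}\bigl(Z_a(y')-Z_a(y'+1)\bigr)e^{-Z(y')/2}.$$
Indeed, all terms are nonnegative, and those with $y'\ge y$ already sum to at least the left side. Summed over $a$, the right side is a lower Riemann sum for $e^{-z/2}$ on $[0,Z(x)]$. Hence
$$\sum_a\lambda_{a,i}\le1+\int_0^\infty e^{-z/2}\,dz=3. \tag{EC.1}$$
This argument applies to every window of Algorithm 1.

The weights are fixed before the base routine runs. Given the past, the expected cost of a window is therefore
$$C_0+\sum_a(\lambda_a/3)\mathbb E[R_a]C_a\le A\,\mathbb E[t].$$
Summing over windows yields
$$\mathbb E[C]\le A\,\mathbb E[T]. \tag{EC.2}$$

**Step 2: each ledger total has a bounded exponential moment.** Fix $y$. At window boundaries, let $\Phi=2e^{Z(y)/2}$ if the incumbent's rank is at most $y$, and $\Phi=e^{Z(y)/2}$ otherwise. Once $y$ has been passed, $\Phi$ is constant.

Consider a window at $x\le y$, and condition on the past and on the run of the base routine. The ledger total increases by
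$$h=\sum_ap_a\widehat Q_a(x,y)\le1.$$
By Property 1 of Lemma 2, the next incumbent passes $y$ with probability at least $h$. The expected new value of $\Phi$ is thus at most
$$e^{Z(y)/2}e^{h/2}(2-h)\le2e^{Z(y)/2},$$
where we used $1-h/2\le e^{-h/2}$. So $\Phi$ is a supermartingale starting at $2$. Since $I\le n$,
$$\mathbb E\bigl[e^{Z_I(y)/2}\bigr]\le2. \tag{EC.3}$$

**Step 3: fictitious spending along the realized path.** Fix a realization. For $i=1,\ldots,I$ in order, let $u_i\ge0$ be the largest number such that
$$Y_i(y):=\sum_{j\le i:\,x_j\le y}u_jr_{a_j}(x_j,y)\le e^{Z_i(y)/2}\qquad\text{for all }y<n.$$
Zero is feasible because ledger entries never decrease over time. The maximum is finite because $r_{a_i}(x_i,x_i)>0$. By maximality, there is a rank $y_i\ge x_i$ with
$$Y_i(y_i)=e^{Z_i(y_i)/2}. \tag{EC.4}$$

Let $U=\sum_iu_i$. Since each $a_i$ is tight, $U=\sum_yw_yY_I(y)$. The weights $w_y$ are deterministic, so (EC.3) gives
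$$\mathbb E[U]\le2\sum_yw_y\le2V(0). \tag{EC.5}$$

**Step 4: an inequality in every window.** Put $u_{a,i}=u_i\mathbf 1\{a_i=a\}$ and $v_{a,i}=t_i\lambda_{a,i}>0$. Define
$$H_{a,i}=\max_{j\le i}\frac{\sum_{l=j}^iu_{a,l}}{\sum_{l=j}^iv_{a,l}}.$$
Property 2 of Lemma 2 and Assumption 2 imply, for $y\ge x_j$,
$$v_{a,j}\,r_a(x_j,y)\le3\kappa\nu\,p_{a,j}\widehat Q_a(x_j,y). \tag{EC.6}$$

By Assumption 1, the sequence $r_a(x_j,y_i)$, $j=1,\ldots,i$, is nonnegative and nondecreasing. It is therefore a nonnegative combination of indicators of the intervals $\{j,\ldots,i\}$. Applying the definition of $H_{a,i}$ to each interval, and then (EC.6), gives
$$\sum_{j\le i}u_{a,j}r_a(x_j,y_i)\le H_{a,i}\sum_{j\le i}v_{a,j}r_a(x_j,y_i)\le3\kappa\nu H_{a,i}Z_{a,i}(y_i).$$
Also, since $p_{a,i}\le\lambda_{a,i}/3$,
$$Z_{a,i}(y_i)e^{-Z_i(y_i)/2}\le Z_{a,i-1}(y_i)e^{-Z_{i-1}(y_i)/2}+p_{a,i}\le\tfrac43\lambda_{a,i}.$$
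Summing over $a$ and using (EC.4), we obtain $1\le4\kappa\nu\sum_a\lambda_{a,i}H_{a,i}$. This implies
$$1\le\sum_a\lambda_{a,i}\min\{m,\,4\kappa\nu H_{a,i}\}, \tag{EC.7}$$
because any term affected by the truncation equals $m\lambda_{a,i}\ge1$.

**Step 5: summing over windows.** For each $a$ and $z>0$,
$$\sum_{i:\,H_{a,i}>z}v_{a,i}\le\frac1z\sum_iu_{a,i}. \tag{EC.8}$$
To prove this maximal inequality, take the largest $i$ with $H_{a,i}>z$ and an interval $\{j,\ldots,i\}$ attaining $H_{a,i}$. Repeat among the indices below $j$. The resulting intervals are disjoint and cover all indices on the left of (EC.8). On each interval, the sum of $v$ is less than $1/z$ times the sum of $u$.

Multiply (EC.7) by $t_i$ and sum over $i$. This gives
$$T\le\int_0^m\sum_{a,i}v_{a,i}\mathbf 1\{4\kappa\nu H_{a,i}>z\}\,dz.$$
The integrand is at most $3T$ by (EC.1), and at most $4\kappa\nu U/z$ by (EC.8). Splitting the integral at $1/(6m)$ yields
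$$T\le T/2+4\kappa\nu U\ln(6m).$$
Thus $T\le8\kappa\nu U\ln(6m)$ on every path. By (EC.2) and (EC.5),
$$\mathbb E[C]\le16A\kappa\nu\ln(6m)\,V(0). \tag{EC.9}$$

**Step 6: restoring the stopping rule.** Couple the actual and auxiliary runs until one of them ends.

Suppose the actual run stops at rank $x$ while the auxiliary run continues. The auxiliary run makes the declined call, so $g(x)<C$. The actual loss is then at most $2C$.

Otherwise, the actual run spends $C$ to reach a rank $x$ with $g(x)=V(x)\le V(0)$. Any later call leaves total spending at most $g(x)$, and the terminal loss is at most $g(x)$. The actual loss is then at most $\max\{C,V(0)\}+V(0)$.

In both cases the loss is at most $2C+2V(0)$. Combining this with (EC.9) and $V(0)=L^{\rm CL}$ proves the theorem. ∎

### EC.2.3 Proof of Corollary 1

**Part 1.** With unit gains, tightness means $w_{x_i}=c_{a_i}/q_{a_i}(x_i)$. Property 2 of Lemma 2 gives $t_i\le\kappa w_{x_i}$, so $T\le\kappa V(0)$. Apply (EC.2) and Step 6.

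**Part 2.** Keep one most expensive configuration in each nonempty price class $[2^jc_{\min},2^{j+1}c_{\min})$. At most $1+\log_2(c_{\max}/c_{\min})$ configurations remain. Each original configuration is dominated by a retained one of at most twice its price.

If $w'$ are the rank weights of the submenu, then $w'/2$ satisfies (1) for the full menu. By Appendix EC.1, the submenu's clairvoyant loss is at most $2L^{\rm CL}$. Apply Theorem 2 to the submenu.

**Part 3.** Let $\overline F_a(x,y)=\max_{x'\le x}F_a(x',y)$. Then $\overline F$ satisfies Assumption 1, and $F\le\overline F\le\mu F$. Construct $w$ and $V$ from $\overline F$. These weights also satisfy (1) for $F$, so $V(0)\le L^{\rm CL}$.

Repeat Appendix EC.2.2 with $r_a=\overline F_a/c_a$. Tightness still implies $\tau_x>0$, and the only change is an additional factor $\mu$ in (EC.6). ∎

## EC.3 Proofs of Theorems 1 and 3 (Sections 3.1 and 3.3)

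### EC.3.1 A Family of Instances

Fix $d\le m$ and let $K=\lfloor m/d\rfloor$. Choose integers $\bar K\ge K$ and $M,D,P\ge2$, and numbers $\eta,G>0$. Set $n=PD^{\bar K-1}$, with $g(x)=G$ for $x<n$ and $g(n)=0$.

Divide the ranks below $n$ into *segments* of $P$ consecutive ranks. Segments are the level-$1$ blocks. For $2\le k\le\bar K$, partition the level-$(k-1)$ blocks into consecutive groups of $D$ to form the level-$k$ blocks. Each segment is either *slow* or *fast*.

For $k\ge2$, the *$k$-cells* are the level-$k$ blocks. The *$1$-cells* are the fast segments and the individual ranks of slow segments.

There are $d$ configurations at each level $k\le K$. A success at level $k$ produces the first rank after the current $k$-cell. In each $k$-cell, one level-$k$ configuration is *good* and succeeds with probability $1-e^{-d\eta}$. The others succeed with probability $1-e^{-\eta}$. Each has price $(1-e^{-d\eta})W_k$, where
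$$W_1=1/P,\qquad W_k=M^{k-1}\quad(k\ge2).$$
Repeating the good configuration crosses a $k$-cell at expected cost $W_k$. In particular, level $1$ crosses a slow segment at cost $1$ and a fast segment at cost $1/P$.

The remaining $m-Kd$ configurations cost $d$, succeed with probability $1-e^{-\eta}$, and gain one rank. All scores equal one, and all gain forecasts are exact.

Assumption 1 holds because a configuration's success probability and destination are constant within each of its cells. Assumption 2 holds with $\tau_x=\eta$, $\kappa=d$ and $\nu=1$. Gains are ordered because cells are nested. The forecasts at a rank reveal nothing about whether other segments are slow.

### EC.3.2 Proof of Theorem 1

**Upper bound.** Use the potential $V(x)$, set to zero after stopping. It never increases. At a rank $x<n$ with $g(x)>0$, let $N=1/g(x)+\sum_a1/c_a$. The expected payment in one epoch is $(m+1)/N$.

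By Lemma 1, some action reduces the potential in expectation by its own price. That action alone contributes $1/N$ to the expected reduction. At the remaining ranks, the rule stops and pays exactly the potential. Summing over epochs gives $L(\pi)\le(m+1)V(0)$.

**Lower bound.** Use the family above with $d=1$, $\bar K=m+1$, $D=M^{m+1}$ and $G=M^m$. All success probabilities equal the known number $1-e^{-\eta}$. Put $\varepsilon=D^m/P$, with $P$ large enough that $(m+1)\varepsilon<1$.

Fix a reset policy. We may assume its ratio is at most $m+1$. Every visited segment is entered at its first rank. The policy's run there depends only on the segment's position and on whether it is slow. We can therefore sample a fast run and a slow run of every segment independently in advance.

Give a run *type* $m+1$ if it stops. Otherwise, its type is the highest level that succeeds during it. Expected spending at level $k$ equals $W_k$ times the expected number of successes at that level.

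*Fast runs.* If all segments are fast, then $L^{\rm CL}\le\varepsilon$, so the policy loses at most $(m+1)\varepsilon$. Its loss is also at least the probability of a run of type at least $2$. Hence the event $\mathcal E$ that all sampled fast runs have type $1$ has probability at least $1-(m+1)\varepsilon$.

*Slow runs.* Let $\ell(z)$ be the expected loss during the slow run of segment $z$, including any terminal loss. It is finite, since otherwise making only $z$ slow would give an infinite ratio. Let $f_k(z)$ be the probability of type $k$. A slow run of type $1$ needs $P$ successes, so
$$\ell(z)\ge\sum_{k=1}^{m+1}f_k(z)M^{k-1}\ge1.$$
Color $z$ with an index $k$ for which $f_k(z)M^{k-1}\le\ell(z)/(m+1)$. For this color,
$$\sum_{j\ge k}f_j(z)\le\frac{\ell(z)}{M^{k-1}}\Bigl(\frac1{m+1}+\frac1M\Bigr). \tag{EC.10}$$

*Choosing the instance.* Start at the top block. At a level-$k$ block with $k\ge2$, check whether every sub-block contains a segment of color $k$. If so, select one such segment from each sub-block and finish. Otherwise, descend to a sub-block without color $k$. If the descent reaches a single segment, that segment has color $1$, and we select it.

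Let $k$ be the level at which the procedure finishes. Make exactly the selected segments slow. They lie in one level-$k$ block, so $L^{\rm CL}\le M^{k-1}+\varepsilon$. For $k=m+1$, this follows by stopping immediately.

*The policy's loss.* On $\mathcal E$, the policy visits the selected segments in order until a run has type at least $k$. This is because a lower type cannot carry it past the start of the next sub-block. Let $\Lambda$ be its expected loss on the selected segments, conditional on $\mathcal E$.

By (EC.10), the probability that some run has type at least $k$ is at most
$$\frac{\Lambda}{M^{k-1}}\Bigl(\frac1{m+1}+\frac1M\Bigr).$$
The complementary event requires $k\ge2$ and visits to all $D$ selected segments. Since $\ell(z)\ge1$, its probability is at most $\Lambda/D\le\Lambda/M^k$. Adding the two bounds gives
$$\Lambda\ge\frac{M^{k-1}}{1/(m+1)+2/M}.$$
The policy's ratio is therefore at least
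$$\frac{1-(m+1)\varepsilon}{(1+\varepsilon)\bigl(1/(m+1)+2/M\bigr)}.$$
Letting $P\to\infty$ and then $M\to\infty$ completes the proof. ∎

### EC.3.3 Proof of Theorem 3

Use the family with $\bar K=K$, $D=M^2$ and $G=dn$. We draw an instance at random.

The top block is *active*. In each active block of level at least $2$, exactly the first $N$ sub-blocks are active. Here $N$ is an independent geometric variable on $\{1,2,\ldots\}$ with mean $M$, capped at $D$. The slow segments are the active level-$1$ blocks. Good configurations are chosen uniformly and independently in all cells.

Give each rank of a slow segment mass $1/P$, and all other ranks mass zero. The expected total mass is $(\mathbb E N)^{K-1}$. Fix any policy.

**Step 1: successes are expensive.** Fix the pattern of slow segments and a $k$-cell $J$. Condition on all randomness except the good configuration of $J$ and the outcomes of level-$k$ calls made from $J$. Until the first of these calls succeeds, they follow a fixed sequence of some length $N'\le\infty$.

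Let $n_j(i)$ count the calls to configuration $j$ among the first $i$. By convexity, the probability that these $i$ calls all fail is
$$\frac1d\sum_{j=1}^de^{-\eta i-(d-1)\eta n_j(i)}\ge\alpha^i,\qquad \alpha:=e^{-(2-1/d)\eta}.$$
It follows that
$$\Pr(\text{some success})\le1-\alpha^{N'}=(1-\alpha)\sum_{0\le i<N'}\alpha^i\le(2-1/d)\,\eta\,\mathbb E[\text{number of calls}].$$
Expected level-$k$ spending in $J$ is therefore at least $\beta W_k$ times the probability of a level-$k$ success there, where
$$\beta:=\frac{1-e^{-d\eta}}{(2-1/d)\eta}\le d.$$

**Step 2: a success passes little mass.** A level-$1$ success passes mass at most $W_1$.

For $k\ge2$, the event that a cell's first level-$k$ success occurs in segment $z$ depends on the slow-fast pattern only through the segments up to $z$. Condition on this part of the pattern. For each $2\le j\le k$, the current level-$j$ block has at most $M-1$ later active sub-blocks in expectation. Each has expected mass at most $M^{j-2}$. The expected mass passed is thus at most
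$$1+\sum_{j=2}^k(M-1)M^{j-2}=W_k.$$
Further level-$k$ successes in the same cell pass nothing new, because they must come from the same incumbent.

Every rank below the final incumbent is passed by one of these first successes or by one of the $m-Kd$ remaining configurations. The latter pay at least $d\ge\beta$ per unit of mass. Stopping below rank $n$ costs $dn$, which is at least $\beta$ times all the mass left. Combining these facts with Step 1, and averaging over instances, gives
$$\mathbb E[L(\pi)]\ge\beta(\mathbb E N)^{K-1}. \tag{EC.11}$$

**Step 3: the clairvoyant's loss.** Crossing all fast segments at level $1$ costs at most $D^{K-1}/P$. Apart from this cost, the clairvoyant can cross an active level-$k$ block at expected cost $X_k$, where
$$X_1=1,\qquad X_k=\min\Bigl\{M^{k-1},\sum_{i=1}^NX_{k-1,i}\Bigr\}.$$
The $X_{k-1,i}$ are independent copies of $X_{k-1}$, independent of $N$. With $\xi_k=\mathbb E[X_k]/M^{k-1}$, Jensen's inequality conditional on $N$ gives
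$$\xi_k\le\mathbb E\min\{1,\xi_{k-1}N/M\}.$$

As $M\to\infty$, we have $\mathbb E N/M\to1$, and $N/M$ converges in distribution to a unit exponential variable $E$. Since $\mathbb E\min\{1,E/S\}=(1-e^{-S})/S$, induction yields $\limsup_{M\to\infty}\xi_k\le1/S_k$.

The worst-case ratio is at least $\mathbb E[L(\pi)]/\mathbb E[L^{\rm CL}]$. By (EC.11), it is at least
$$\frac{\beta(\mathbb E N)^{K-1}}{\xi_KM^{K-1}+D^{K-1}/P}.$$
Letting $\eta\to0$, $P\to\infty$ and then $M\to\infty$ gives $d^2S_K/(2d-1)$.

Finally, $S_k\ge1$ and $S_{k+1}=S_k+S_k/(e^{S_k}-1)$. Hence $e^{S_{k+1}}\ge e^{S_k}+1$, and
$$S_K\ge\ln(K+1)\ge\ln(m/d).$$
Since $d^2/(2d-1)\ge d/2$, the theorem follows. ∎
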